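# A splitting theorem for slowly growing convex functions on universal covers of compact manifolds, with applications to variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be the universal cover of a complete Riemannian manifold $Q$ of finite volume. Write $M=H\times N$, where $H$ collects the de Rham factors without focal points. We prove, with no curvature assumption, that every Lipschitz convex function on $M$ is constant along $N$. If $Q$ is compact, the same holds for every convex function growing more slowly than a fixed exponential. Thus, for compact $Q$, a convex exhaustion of subexponential growth exists if and only if $N$ is compact, and a strictly convex function of such growth exists if and only if $M$ has no focal points. For compact $Q$ we prove a corresponding result for $C^1$ monotone vector fields of subexponential growth whose curl is dominated by their symmetric derivative, as it is for gradient, cocoercive and angle-bounded fields. Examples show that the hypotheses on the quotient, the growth and the curl cannot be dropped.

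*MSC:* 53C24, 53C29, 47H05, 49J40

*Keywords:* Convex functions; Monotone vector fields; Variational inequalities; Focal points; Holonomy

## 1. Introduction

Németh [1] developed the existence and uniqueness theory of variational inequalities on Hadamard manifolds and asked how far it extends to other Riemannian manifolds. Li, Li, Liou and Yao [2] proved existence on compact locally convex sets having an interior weak pole. For unbounded sets they assumed that each ball lies in a compact locally convex set [2, Theorem 4.4]. A version of this hypothesis, the bounded convex cover property, recurs in later work [3,4].

The hypothesis is verified in [2, Proposition 4.5] for Hadamard manifolds and for manifolds of nonnegative curvature. In both cases the required sets are sublevel sets of a Lipschitz convex function, namely a distance function or a supremum of Busemann functions. This raises the question of which other manifolds carry such a function. The uniqueness theorem [2, Theorem 4.5] raises the same question for strictly monotone vector fields of moderate growth.

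We answer the first question completely for universal covers of manifolds of finite volume. We answer the second for universal covers of compact manifolds, within a broad class of fields. Let $M$ be the universal cover of $Q$, and write $M=H\times N$, where $H$ is the product of the de Rham factors without focal points. The results are as follows.

- If $Q$ has finite volume, every Lipschitz convex function on $M$ is constant along $N$ (Theorem 3.2). If $M$ is also irreducible, one nonconstant Lipschitz convex function therefore makes every point a pole and every ball convex.
- If $Q$ is compact, the slope along $N$ of a convex function at the centre of a ball of radius $R>1$ is at most $4e^{-\varepsilon R}$ times its oscillation on the ball, where $\varepsilon>0$ depends only on $M$ (Theorem 3.3). In the presence of focal points, condition numbers on large balls about a minimizer are then exponentially large.
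- If $Q$ is compact, every $C^1$ monotone field with dominated curl and subexponential growth comes from $H$ (Theorem 4.1). If one such field has exactly one zero, then $M$ has no focal points, and the existence theory of [1,2] holds on all its closed totally convex subsets.

Bishop and O'Neill [5] and Yau [6] proved that convex functions on $Q$ itself are constant. On the cover, rigidity is known under additional assumptions. For compact $Q$ of nonnegative curvature, Cheeger and Gromoll [7] split $M$ into a Euclidean and a compact factor. For compact $Q$ without conjugate points, Dibble [8] showed that convex Busemann functions of central elements of the fundamental group are affine.

The closest work known to us is that of Innami [9,10]. He studied compact manifolds for which the distance from one point of the cover is convex, and proved in particular that such tori are flat. We claim no novelty for that special case. Here the convex function is arbitrary, and neither a pole nor asphericity is assumed.

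Conversely, simply connected manifolds without focal points are known to carry strictly convex functions of slow growth; see [11] and, for background, [12]. Their curvature may change sign [13]. The recent examples of Lam [14] and Amar [15] show that absence of conjugate points does not suffice for a compact ball with convex boundary to carry a strictly convex function. Strictly convex functions of quadratic or polynomial growth on the universal cover of a compact target also serve as a substitute for nonpositive curvature in harmonic map theory [16,17]. By Theorem 4.2, all such targets are free of focal points.

Our proof studies all $1$-Lipschitz convex functions at once, through their largest directional derivative. The main step, Theorem 3.1, shows that this function on $TM$ is invariant under parallel transport along every curve. The subsequent use of the Berger–Simons theorem follows Szabó's work on Berwald spaces [18] and Ballmann's proof of rank rigidity [19]. Lemma 3.1 is a version for functions of the parallelism of tangent cones in [20, Key lemma 2.1].

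Section 2 collects the background. Section 3 treats convex functions, and Section 4 treats vector fields and variational inequalities.

## 2. Preliminaries

All manifolds are smooth, connected, complete and without boundary. General references are [21,22]. We write $d$ for the distance and $B(x,r)$ for the open ball. For $v\in TM$, put $\gamma_v(t)=\exp(tv)$, and let $\varphi_tv=\dot\gamma_v(t)$ be the geodesic flow. A point $p$ is a *pole* if $\exp_p$ is a diffeomorphism.

A real function $f$ on an open set is *convex* if it is convex along every geodesic segment in that set. It is *strictly convex* if it is strictly convex along every nonconstant one. For a convex $f$ and $v\in T_xM$, set
$$f'(v)=\lim_{t\downarrow0}\frac{f(\gamma_v(t))-f(x)}{t}.$$
The quotient is nondecreasing in $t$, and so is $f'(\varphi_tv)$.

If $f$ is convex and $1$-Lipschitz, then $f'(v)$ can be computed along any $C^1$ curve with initial velocity $v$, and $f'$ is $1$-Lipschitz and positively homogeneous on $T_xM$. It is also convex there. Indeed, the midpoint of $\exp(tv)$ and $\exp(tw)$ lies within $o(t)$ of $\exp(t(v+w)/2)$.

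**Definition 2.1.** A function $f$ on $M$ is an *exhaustion* if its sublevel sets are compact. It has *subexponential growth* if, for a fixed $o\in M$ and every $\lambda>0$, there is $C_\lambda$ with $f\le C_\lambda e^{\lambda d(o,\cdot)}$. A vector field $V$ has subexponential growth if $\|V\|$ does.

**Definition 2.2.** A manifold has *no focal points* if every nonzero Jacobi field $J$ with $J(0)=0$ satisfies $\langle J'(t),J(t)\rangle>0$ for all $t>0$.

Nonpositively curved manifolds have no focal points, and the property passes to products. On a simply connected manifold without focal points, every point $p$ is a pole, $d(p,\cdot)$ is convex, and $d(p,\cdot)^2$ is smooth with positive definite Hessian (see [11, Section 3]). We need the following standard converse.

**Lemma 2.1.** *If all geodesics are minimal and all functions $d(p,\cdot)$ are convex, then there are no focal points.*

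**Proof.** There are no cut points or conjugate points, so $d(p,\cdot)$ is smooth away from $p$. Fix a unit speed geodesic $\gamma$ and a nonzero $w\perp\dot\gamma(0)$. For $a>0$, let $J_a$ be the Jacobi field with $J_a(-a)=0$ and $J_a(0)=w$. Its index form on $[-a,0]$ equals
$$I_a=\langle J_a'(0),w\rangle=\operatorname{Hess}d(\gamma(-a),\cdot)(w,w)\ge0 .$$
Extend $J_a$ by zero to $[-2a,0]$. The index lemma gives $I_a>I_{2a}\ge0$. This proves the required inequality for normal Jacobi fields, and for tangential ones it is immediate. $\square$

We use the Berger–Simons theorem [23] in the following form.

**Proposition 2.1.** *Let $L$ be simply connected and irreducible, with $\dim L\ge2$. If its holonomy group is not transitive on the unit sphere, then $L$ is a symmetric space. In that case $L$ is compact or has nonpositive sectional curvature.*

From now on, $M$ is the universal Riemannian cover of $Q$, unless an example specifies otherwise. Let $M=M_0\times M_1\times\dots\times M_k$ be its de Rham decomposition, with $M_0$ Euclidean. Let $N$ be the product of the factors that have focal points, and $H$ the product of the others. Thus
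$$M=H\times N, \tag{2.1}$$
where either factor may be a point. The manifold $M$ has no focal points exactly when $N$ is a point.

By uniqueness of the de Rham decomposition, each isometry of $M$ is a product of isometries of $H$ and $N$. In particular, if $Q$ is compact, the isometry group of $N$ acts cocompactly. A function is *constant along $N$* if it is constant on every slice $\{y\}\times N$.

## 3. Convex functions

Let $\mathcal C$ be the set of all $1$-Lipschitz convex functions on $M$.

**Lemma 3.1.** *Let $u\in\mathcal C$, and let $\gamma$ be a geodesic such that $u\circ\gamma$ is affine on an open interval $I$. For every parallel field $W$ along $\gamma$, the function $F(t)=u'(W(t))$ is constant on $I$.*

**Proof.** Let $J$ be a Jacobi field along $\gamma$, generated by a variation $\gamma_s$ through geodesics. For $s>0$, the function
$$t\mapsto \frac{u(\gamma_s(t))-u(\gamma(t))}{s}$$
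is convex on $I$, because $u\circ\gamma$ is affine there. Letting $s\downarrow0$ shows that $t\mapsto u'(J(t))$ is convex on $I$.

Fix $t\in I$ and a small $\delta>0$. Choose $J$ with $J(t-\delta)=0$ and $J'(t-\delta)=W(t-\delta)$. By the Jacobi equation,
$$J(t)=\delta W(t)+O(\delta^3),\qquad J(t+\delta)=2\delta W(t+\delta)+O(\delta^3),$$
locally uniformly in $t$. Convexity gives $2u'(J(t))\le u'(J(t+\delta))$, and so $F(t)\le F(t+\delta)+O(\delta^2)$.

The Jacobi field with value $0$ and derivative $-W$ at $t+2\delta$ gives the reverse inequality. Hence $|F(t+\delta)-F(t)|=O(\delta^2)$ locally uniformly, and $F$ is constant. $\square$

**Definition 3.1.** The *extremal slope* of $M$ is the function
$$h(v)=\sup_{u\in\mathcal C}u'(v),\qquad v\in TM.$$

**Lemma 3.2.** *The following assertions hold.*

(i) *We have $0\le h(v)\le\|v\|$. The function $h$ is invariant under isometries. It is convex, positively homogeneous and $1$-Lipschitz on each tangent space.*

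(ii) *The function $t\mapsto h(\varphi_tv)$ is nondecreasing.*

(iii) *The supremum is attained, and $h$ is upper semicontinuous.*

**Proof.** Assertions (i) and (ii) follow from the properties of the functions $u'$, since $\mathcal C$ contains the constants and is invariant under isometries.

For (iii), let $v_j\to v$, and choose $u_j\in\mathcal C$ with $u_j'(v_j)\ge h(v_j)-1/j$. Put $c=\limsup h(v_j)$. After adding constants and passing to a subsequence, $h(v_j)\to c$ and $u_j\to u\in\mathcal C$ locally uniformly. Then $u(\gamma_v(t))-u(\gamma_v(0))\ge ct$ for all $t>0$, so $h(v)\ge u'(v)\ge c$. The choice $v_j=v$ gives attainment. $\square$

**Theorem 3.1.** *If $Q$ has finite volume, then $h$ is continuous and is invariant under parallel transport along every piecewise smooth curve in $M$.*

**Proof.** *Step 1: $h$ is constant along almost every geodesic.* The function $h$ descends to a Borel function on $TQ$. Each set $\{\|v\|\le r\}\subset TQ$ has finite Liouville measure, and the geodesic flow preserves both the set and the measure. On this set $h\circ\varphi_t-h$ has integral zero and, by Lemma 3.2(ii), constant sign. It therefore vanishes almost everywhere.

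Applying this to integer $t$ and using monotonicity, we obtain a set $\Omega\subset TM$ of full measure such that
$$h(\varphi_tv)=h(v)\qquad(v\in\Omega,\ t\in\mathbb R). \tag{3.1}$$

*Step 2: the fibre gradient of $h$ is parallel along these geodesics.* Let $D$ be the set of $v\in T_xM$, $x\in M$, at which $h|_{T_xM}$ is differentiable. Denote the gradient by $Y(v)\in T_xM$. By convexity and Fubini's theorem, $D$ has full measure. The map $Y$ is measurable, and $\|Y\|\le1$.

Let $P_t$ be parallel transport along $\gamma_v$ from time $0$ to time $t$. We claim that
$$Y(\varphi_tv)=P_tY(v)\qquad\text{if } v\in\Omega\cap D\text{ and }\varphi_tv\in D. \tag{3.2}$$
Choose $s<\min\{0,t\}$ and $u\in\mathcal C$ with $u'(\varphi_sv)=h(\varphi_sv)$. For $\tau\ge s$,
$$h(v)=u'(\varphi_sv)\le u'(\varphi_\tau v)\le h(\varphi_\tau v)=h(v).$$
Thus $u\circ\gamma_v$ is affine on $(s,\infty)$. Lemma 3.1 gives $u'\circ P_t=u'$ on $T_xM$.

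For $\tau\in\{0,t\}$, the convex function $u'$ on $T_{\gamma_v(\tau)}M$ lies below $h$ and touches it at $\varphi_\tau v$. Each of its subgradients there is therefore a subgradient of $h$, and so equals $Y(\varphi_\tau v)$. Since $P_t$ is a linear isometry taking $v$ to $\varphi_tv$, (3.2) follows.

*Step 3: the horizontal derivatives of $h$ vanish.* In local coordinates $(x,v)$ on $TM$, the generator of the geodesic flow is
$$X=v^i\partial_{x^i}-\Gamma^k_{ij}v^iv^j\partial_{v^k}.$$
Let $p_l=g_{lk}Y^k$. These functions are locally bounded. Since $h$ is Lipschitz on the fibres, $p_l=\partial_{v^l}h$ in the sense of distributions.

For every locally integrable function $G$, the quotients $(G\circ\varphi_t-G)/t$ converge to $XG$ in distributions as $t\to0$. For each fixed $t$, (3.1) and (3.2) hold almost everywhere, and the matrix of $P_t$ is smooth in $(t,x,v)$. The equation of parallel transport for covectors now gives
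$$Xh=0,\qquad Xp_l=\Gamma^k_{lj}v^jp_k .$$
Differentiating the first identity with respect to $v^l$ yields
$$0=Xp_l+\partial_{x^l}h-2\Gamma^k_{lj}v^jp_k .$$
Together with the second identity, this shows that
$$\partial_{x^l}h-\Gamma^k_{lj}v^j\,\partial_{v^k}h=0 . \tag{3.3}$$

In particular, all first distributional derivatives of $h$ are locally bounded. Hence $h$ agrees almost everywhere with a locally Lipschitz function $\bar h$. By (3.3), the horizontal lift of any smooth vector field on $M$ annihilates $\bar h$, so its local flow preserves $\bar h$.

Every regular curve is locally an integral curve of a smooth vector field. Therefore $\bar h$ is invariant under parallel transport along broken geodesics and, by approximation, along all piecewise smooth curves.

*Step 4: $h=\bar h$ everywhere.* The two functions agree on a dense set, so upper semicontinuity gives $h\ge\bar h$. Conversely, let $u\in\mathcal C$. For almost every $v$,
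$$u(\gamma_v(1))-u(\gamma_v(0))\le u'(\varphi_1v)\le h(\varphi_1v)=\bar h(v).$$
The two outer terms are continuous in $v$, so the inequality between them holds for all $v$. By convexity, $u'(v)\le\bar h(v)$ for all $v$. Hence $h\le\bar h$. $\square$

We can now prove the splitting theorem.

**Theorem 3.2.** *If $Q$ has finite volume, then every Lipschitz convex function on $M=H\times N$ is constant along $N$.*

**Proof.** Suppose not. Then some $f\in\mathcal C$ is nonconstant on a slice $L\subset M$ of one of the irreducible factors of $N$.

Bounded convex functions on $\mathbb R$ are constant, so $L$ is noncompact. Since $L$ has focal points, it is not nonpositively curved. By Proposition 2.1, its holonomy group is transitive on the unit sphere. Parallel transport in $L$ is the restriction of that in $M$, so Theorem 3.1 gives a constant $c\in[0,1]$ with
$$h(v)=c\|v\|\qquad(v\in TL).$$
We have $c>0$, because $f|_L$ is nonconstant.

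Let $\pi:M\to L$ be the projection. It is $1$-Lipschitz and maps geodesics to geodesics. For every $u\in\mathcal C$ the restriction $u|_L$ is $c$-Lipschitz, and hence $c^{-1}u\circ\pi\in\mathcal C$. Taking suprema gives $c^{-1}h\le h$ on $TL$. Thus $c=1$.

Let $p\in L$, and let $v\in T_pL$ be a unit vector. By Lemma 3.2(iii), there is $u\in\mathcal C$ with $u'(v)=1$. For $t\ge0$,
$$t\le u(\gamma_v(t))-u(p)\le d(p,\gamma_v(t))\le t .$$
So every geodesic of $L$ is minimal, and on $L$ we have
$$d(p,\cdot)=\sup_{u\in\mathcal C}\bigl(u-u(p)\bigr).$$
This function is convex. By Lemma 2.1, $L$ has no focal points, which is a contradiction. $\square$

Part (ii) of the next corollary determines the universal covers of finite-volume manifolds to which the method of [2, Proposition 4.5] applies.

**Corollary 3.1.** *Let $Q$ have finite volume.*

(i) *If $M$ is irreducible and carries a nonconstant Lipschitz convex function, then $M$ has no focal points. In particular, every point of $M$ is a pole and $Q$ is aspherical.*

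(ii) *$M$ carries a Lipschitz convex exhaustion if and only if it is the Riemannian product of a compact manifold and a simply connected manifold without focal points.*

**Proof.** In (i), Theorem 3.2 excludes $M=N$, so $M=H$. In (ii), an exhaustion that is constant along $N$ forces $N$ to be compact. Conversely, on a product as in (ii), the distance from a point in the factor without focal points pulls back to a Lipschitz convex exhaustion. $\square$

For compact $Q$, the theorem has a quantitative form on balls.

**Theorem 3.3.** *Let $Q$ be compact. There is $\varepsilon>0$, depending only on $M$, with the following property. If $R>1$, $f$ is convex on $B(x,R)$, and $v\in T_xM$ is a unit vector tangent to $N$, then*
$$f'(v)\le4e^{-\varepsilon R}\Bigl(\sup_{B(x,R)}f-\inf_{B(x,R)}f\Bigr). \tag{3.4}$$
*Consequently, a convex function on $M$ satisfying $f\le Ce^{\lambda d(o,\cdot)}$ for some $0<\lambda<\varepsilon$ is constant along $N$.*

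**Proof.** We may assume that $N$ is not a point. For a convex function $u$ on an open subset of $N$, put
$$\ell_u(z)=\sup\{u'(w):w\in T_zN,\ \|w\|=1\}\ge0 .$$
We claim that there is $r\ge1$ such that
$$\ell_u(z)\le\tfrac12\sup_{B(z,r)}\ell_u \tag{3.5}$$
for all $z\in N$ and all convex $u$ on $B(z,r)\subset N$.

Otherwise, after scaling, there are convex functions $u_j$ on balls $B(z_j,j)$ with
$$u_j(z_j)=0,\qquad \ell_{u_j}\le1,\qquad \ell_{u_j}(z_j)>\tfrac12 .$$
Using isometries of $N$, we may keep the $z_j$ in a compact set. Each $u_j$ is $1$-Lipschitz on $B(z_j,j/3)$. For $j\ge2$, it exceeds $1/2$ at a point within distance $1$ of $z_j$. A subsequence therefore converges locally uniformly to a nonconstant Lipschitz convex function on $N$. Its pullback to $M$ contradicts Theorem 3.2. This proves (3.5).

Now write $x=(y,z)$ and $u=f(y,\cdot)$, and put $k=\lfloor(R-1)/r\rfloor$. At $z$ and at every point of $B(z,kr)$, convexity along segments of length $1$ bounds $\ell_u$ by the oscillation in (3.4). Applying (3.5) $k$ times bounds $\ell_u(z)$ by $2^{-k}$ times that oscillation. Since $2^{-k}\le4\cdot2^{-R/r}$, we obtain (3.4) with $\varepsilon=(\log2)/r$.

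Finally, let $f$ be convex on $M$ with the stated upper bound. It is bounded above on the closed unit ball about $o$, so convexity along geodesics through $o$ gives $f\ge f(o)-C'd(o,\cdot)$. For fixed $x$, its oscillation on $B(x,R)$ is thus $O(e^{\lambda R})$. Letting $R\to\infty$ in (3.4) gives $f'(v)\le0$ for every $v$ tangent to $N$. Hence $f$ is constant along $N$. $\square$

**Corollary 3.2.** *Let $Q$ be compact.*

(i) *$M$ carries a convex exhaustion of subexponential growth if and only if $N$ is compact.*

(ii) *Suppose that $M$ has focal points. Let $R>2$, and let $f$ be a $C^2$ function on $B(o,R)$ with $\operatorname{grad}f(o)=0$ and $\alpha g\le\operatorname{Hess}f\le\beta g$, where $\alpha>0$. Then*
$$\frac\beta\alpha\ge\frac{e^{\varepsilon(R-1)}}{2R^2}.$$

**Proof.** Assertion (i) follows as in Corollary 3.1. For (ii), take a unit vector $w\in T_oM$ tangent to $N$. Then $f'(\varphi_1w)\ge\alpha$, while the oscillation of $f$ is at most $\beta R^2/2$. Apply (3.4) on $B(\gamma_w(1),R-1)$. $\square$

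For comparison, on a Hadamard manifold with curvature bounded below, the squared distance has condition number $O(R)$. That order is optimal in pinched negative curvature [24].

The next example shows that subexponential growth cannot be replaced by exponential growth.

**Example 3.1.** Let $(Q,g)$ be a closed hyperbolic manifold, $c$ a simple closed geodesic, and $\rho$ the distance to $c$. Let $\chi$ be a smooth function on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For small $\delta>0$, put
$$\sigma=-\rho^2\chi(\rho/\delta),\qquad \tilde g=e^{2\sigma}g .$$
Along $c$ we have $\sigma=0$ and $d\sigma=0$, and $\operatorname{Hess}\sigma=-2g$ on the normal space. So $c$ is a $\tilde g$-geodesic, and every plane containing $\dot c$ has $\tilde g$-curvature $1$. Hence $\tilde g$ has conjugate points.

On the universal cover, $f=\cosh d_g(o,\cdot)$ satisfies $\operatorname{Hess}_gf=fg$ and $\|df\|_g\le f$. The conformal change formula gives
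$$\operatorname{Hess}_{\tilde g}f\ge(1-3\|d\sigma\|_g)\,f\,g .$$
Since $\|d\sigma\|_g=O(\delta)$, for small $\delta$ the function $f$ is a strictly convex exhaustion for $\tilde g$. It has exponential growth.

**Example 3.2.** The assumption on the quotient cannot be omitted. The paraboloid of revolution is simply connected and irreducible, and it has conjugate points. Its metric has the form $dr^2+m(r)^2d\theta^2$ with $m'>0$. Hence the distance $r$ from the vertex is a Lipschitz convex exhaustion.

## 4. Monotone vector fields and variational inequalities

Let $A\subset M$ be closed and *totally convex*, meaning that it contains every geodesic segment with endpoints in $A$. The variational inequality for a vector field $V$ on $A$ asks for $\bar x\in A$ such that
$$\langle V(\bar x),\dot\gamma(0)\rangle\ge0\quad\text{for every geodesic }\gamma:[0,1]\to A\text{ with }\gamma(0)=\bar x. \tag{4.1}$$
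For $A=M$, the solutions are the zeros of $V$.

The field $V$ is *monotone* if $\langle V,\dot\gamma\rangle$ is nondecreasing along every geodesic. It is *strictly monotone* if this function is strictly increasing along every nonconstant geodesic. For a $C^1$ field, put
$$S(u,w)=\tfrac12\bigl(\langle\nabla_uV,w\rangle+\langle\nabla_wV,u\rangle\bigr),\qquad 
\omega(u,w)=\langle\nabla_uV,w\rangle-\langle\nabla_wV,u\rangle .$$
Monotonicity means $S\ge0$. The curl $\omega$ is the exterior derivative of $V^\flat=\langle V,\cdot\rangle$.

**Definition 4.1.** A $C^1$ monotone field has *dominated curl* if there is $a\ge0$ such that, at every point and for all tangent vectors $u,w$,
$$\omega(u,w)^2\le a^2\,S(u,u)\bigl(S(w,w)+\|w\|^2\bigr). \tag{4.2}$$

**Remark 4.1.** This class is closed under sums and positive multiples. Multiplication by a number in $(0,1]$ preserves the constant $a$. The class contains the following $C^1$ monotone fields.

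(a) Gradients of convex functions, for which $\omega=0$.

(b) Angle-bounded fields (cf. [25]), for which $\omega(u,w)^2\le a^2S(u,u)S(w,w)$.

(c) Strongly monotone fields ($S\ge\alpha g$ with $\alpha>0$) with bounded curl.

(d) Cocoercive fields, for which $S(w,w)\ge\beta\|\nabla_wV\|^2$ with $\beta>0$. This condition says that $\|I-2\beta\nabla V\|\le1$, so it also holds for the adjoint of $\nabla V$. Hence $|\omega(u,w)|\le2\beta^{-1/2}S(u,u)^{1/2}\|w\|$.

The next proposition extracts a convex function from such a field.

**Proposition 4.1.** *Let $L$ be simply connected, with cocompact isometry group. Suppose that $L$ carries a $C^1$ monotone field $V\not\equiv0$ with dominated curl and subexponential growth. Then $L$ carries a nonconstant Lipschitz convex function.*

**Proof.** *Step 1: normalization.* After scaling, $\|V(o)\|=1$ at some point $o$. For each integer $j\ge15$, let $y_j$ maximize $\|V(y)\|e^{-d(o,y)/j^2}$, and put $V_j=V/\|V(y_j)\|$. Since $\|V(y_j)\|\ge1$, all the $V_j$ satisfy (4.2) with the same $a$. Moreover,
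$$\|V_j(y_j)\|=1,\qquad \|V_j\|\le e^{10/j}\le2\quad\text{on }B(y_j,10j). \tag{4.3}$$

Let $x_j$ be the point reached from $y_j$ by following $V_j$ for time $2j$. By (4.3), it exists and $d(x_j,y_j)\le4j$. Moving $V_j$, $x_j$ and $y_j$ by an isometry, we may assume that the $x_j$ lie in a fixed compact set.

Let $\psi_t$ be the flow of $-V_j$, so that $\psi_{2j}x_j=y_j$. For $x\in B(x_j,j)$ and $0\le t\le2j$, the point $\psi_tx$ is defined and lies in $B(y_j,10j)$. From here on, $S$ and $\omega$ refer to $V_j$.

For $w\in T_xL$, put $w_t=d\psi_t(w)$. Then $Dw_t/dt=-\nabla_{w_t}V_j$, so
$$\frac d{dt}\langle u_t,w_t\rangle=-2S(u_t,w_t). \tag{4.4}$$
It follows that $\|w_t\|\le\|w\|$ and $\int_0^{2j}S(w_t,w_t)\,dt\le\|w\|^2/2$. We have $\langle\nabla_uV_j,w\rangle=S(u,w)+\omega(u,w)/2$, so (4.2) and the Cauchy–Schwarz inequality give
$$\int_0^{2j}|\langle\nabla_{u_t}V_j,w_t\rangle|\,dt\le C\sqrt j\,\|u\|\,\|w\|,\qquad C=1+a. \tag{4.5}$$
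Note that $w=V_j(x)$ gives $w_t=V_j(\psi_tx)$.

*Step 2: the length of $V_j$ becomes constant.* Put $E=\|V_j\|^2/2$. By (4.4), $E$ is nonincreasing along $\psi_t$. In particular, $E(\psi_tx_j)\ge1/2$ for $0\le t\le2j$.

Fix $\rho>0$, and let $j>\rho$ and $x\in B(x_j,\rho)$. We have $dE(u)=\langle\nabla_uV_j,V_j\rangle$. Integrating (4.5) along a minimal geodesic from $x_j$ to $x$ therefore gives
$$\int_0^{2j}|E(\psi_tx)-E(\psi_tx_j)|\,dt\le2C\rho\sqrt j .$$
Averaging over $t\in[j,2j]$ and using the monotonicity of $E(\psi_tx)$, we find
$$\tfrac12-\frac{2C\rho}{\sqrt j}\le E(\psi_jx)\le E(x)\le\tfrac12e^{20/j}. \tag{4.6}$$
Consequently, there are numbers $\delta_j\to0$, independent of $x\in B(x_j,\rho)$, such that
$$\int_0^jS(V_j,V_j)(\psi_tx)\,dt=E(x)-E(\psi_jx)\le\delta_j . \tag{4.7}$$

*Step 3: the circulation tends to zero.* Let $c$ be a fixed piecewise smooth loop. Since $L$ is simply connected, $c$ bounds a piecewise smooth parametrized disc $\sigma$. Choose $\rho$ so that this disc lies in $B(x_j,\rho)$ for all $j$. For $j>\rho$, put
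$$I_j(t)=\int_{\psi_t\circ c}V_j^\flat .$$
By (4.4), (4.7) and the Cauchy–Schwarz inequality,
$$|I_j(t)-I_j(0)|\le\sqrt{2\delta_j}\;\operatorname{length}(c)\qquad(0\le t\le j).$$
On the other hand, Stokes' theorem on $\psi_t\circ\sigma$ and (4.5) give
$$\frac1j\int_0^j|I_j(t)|\,dt\le\frac{2C}{\sqrt j}\int\|\partial_1\sigma\|\,\|\partial_2\sigma\| .$$
These two estimates imply
$$\int_cV_j^\flat\longrightarrow0 . \tag{4.8}$$

*Step 4: passage to the limit.* Fix $p\in L$ and a free ultrafilter $\mathcal U$ on the indices. Define
$$b(x)=\lim_{\mathcal U}\int_\eta V_j^\flat ,$$
where $\eta$ is any piecewise smooth path from $p$ to $x$. By (4.6), $\|V_j\|\to1$ locally uniformly, so the limit is finite. By (4.8), it does not depend on $\eta$. It follows that $b$ is $1$-Lipschitz, and that along every geodesic $\gamma$,
$$b(\gamma(s))-b(\gamma(0))=\lim_{\mathcal U}\int_0^s\langle V_j,\dot\gamma\rangle\,dt .$$
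Each integral is a convex function of $s$, because $V_j$ is monotone. Thus $b$ is convex.

Finally, $v=\lim_{\mathcal U}V_j(p)$ is a unit vector, and monotonicity gives
$$b(\gamma_v(1))-b(p)\ge\lim_{\mathcal U}\langle V_j(p),v\rangle=1 .$$
So $b$ is nonconstant. $\square$

**Theorem 4.1.** *Let $Q$ be compact, and let $V$ be a $C^1$ monotone field on $M=H\times N$ with dominated curl and subexponential growth. Then*
$$V(y,z)=(W(y),0)$$
*for a monotone field $W$ on $H$. In particular, the solution set of (4.1) with $A=M$ has the form $Z\times N$.*

**Proof.** Fix $y\in H$, and regard the $N$-component of $V(y,\cdot)$ as a vector field on $N$. Its tensors $S$ and $\omega$ are the restrictions of those of $V$. It is therefore monotone, with dominated curl and subexponential growth. By Theorem 3.2, $N$ carries no nonconstant Lipschitz convex function. Proposition 4.1 shows that this component vanishes.

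For $u$ tangent to $N$ we now have $S(u,u)=0$. Since $S\ge0$, this gives $S(u,\cdot)=0$, and (4.2) gives $\omega(u,\cdot)=0$. Hence $\nabla_uV=0$, so $V$ does not depend on $z$. $\square$

**Theorem 4.2.** *Let $Q$ be compact. The following assertions are equivalent.*

(i) *$M$ has no focal points.*

(ii) *$M$ carries a strictly convex function of subexponential growth.*

(iii) *$M$ carries a convex function of subexponential growth with exactly one minimizer.*

(iv) *$M$ carries a strictly monotone $C^1$ field with dominated curl and subexponential growth.*

(v) *For some $C^1$ monotone field with dominated curl and subexponential growth, problem (4.1) with $A=M$ has exactly one solution.*

**Proof.** If (i) holds, the function $d(o,\cdot)^2$ and its gradient satisfy (ii)–(v). If (i) fails, then $N$ has positive dimension. Theorem 3.3 then excludes (ii) and (iii), and Theorem 4.1 excludes (iv) and (v). $\square$

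Thus uniqueness for a single problem of this kind yields existence for all coercive problems. Once the geometry is known, the argument is the truncation method of [1,2].

**Corollary 4.1.** *Let $Q$ be compact, and assume one of the assertions of Theorem 4.2. Let $A\subset M$ be closed and totally convex, let $o\in A$, and let $W$ be any continuous vector field on $A$. Write $\gamma_{ox}:[0,1]\to M$ for the unique geodesic from $o$ to $x$. Suppose that, for some $R>0$,*
$$\langle W(x),\dot\gamma_{ox}(1)\rangle>0\qquad\text{for all }x\in A\text{ with }d(o,x)=R. \tag{4.9}$$
*Then the variational inequality for $W$ on $A$ has a solution. In particular, it has one whenever $A$ is compact.*

**Proof.** Every point of $M$ is a pole, and closed balls are totally convex. Hence $A_R=A\cap\overline{B(o,R)}$ is compact and locally convex. Each of its points is a weak pole, that is, it is joined to every point of $A_R$ by a unique minimal geodesic, which lies in $A_R$.

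By [2, Theorem 4.2], a continuous field on a compact locally convex set with a weak pole in its relative interior has a solution. Let $\bar x$ be a solution on $A_R$. Testing with the geodesic to $o$ and using (4.9) gives $d(o,\bar x)<R$. Every geodesic of $A$ starting at $\bar x$ then has an initial segment in $A_R$, so $\bar x$ is a solution on $A$. If $A$ is compact, (4.9) is vacuous for large $R$. $\square$

The sign in (4.9) is the one satisfied by strongly monotone fields for large $R$. It is opposite to the sign printed in [2, (4.13)].

The gradient of the function in Example 3.1 shows that Theorem 4.1 needs its growth assumption. Our last example shows that the assumption on the curl cannot be dropped either.

**Example 4.1.** Let $M=\mathbb R^3$ carry the Heisenberg metric
$$g=dx^2+dy^2+\theta^2,\qquad\theta=dz-x\,dy .$$
This manifold covers a compact nilmanifold. The $z$-axis is a geodesic, and every plane containing its tangent has curvature $1/4$. So $M$ has conjugate points.

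The dilation field $V=x\partial_x+y\partial_y+2z\partial_z$ satisfies
$$S=dx^2+dy^2+2\theta^2\ge g .$$
At distance $r$ from the origin we have $|x|,|y|\le r$ and $|z|\le r+r^2$, so $\|V\|=O(r^2)$ as $r\to\infty$. Thus $V$ is strongly monotone, has polynomial growth and has exactly one zero, although $M$ has focal points.

## References

[1] S.Z. Németh, Variational inequalities on Hadamard manifolds, Nonlinear Anal. 52 (2003) 1491–1498.

[2] S.-L. Li, C. Li, Y.-C. Liou, J.-C. Yao, Existence of solutions for variational inequalities on Riemannian manifolds, Nonlinear Anal. 71 (2009) 5695–5706.

[3] C. Li, J.-C. Yao, Variational inequalities for set-valued vector fields on Riemannian manifolds: convexity of the solution set and the proximal point algorithm, SIAM J. Control Optim. 50 (2012) 2486–2514.

[4] C. Li, X. Wang, G. López, J.-C. Yao, Equilibrium problems on Riemannian manifolds with applications, arXiv:1801.02752.

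[5] R.L. Bishop, B. O'Neill, Manifolds of negative curvature, Trans. Amer. Math. Soc. 145 (1969) 1–49.

[6] S.-T. Yau, Non-existence of continuous convex functions on certain Riemannian manifolds, Math. Ann. 207 (1974) 269–270.

[7] J. Cheeger, D. Gromoll, On the structure of complete manifolds of nonnegative curvature, Ann. of Math. 96 (1972) 413–443.

[8] J. Dibble, Central splitting of manifolds with no conjugate points, Pacific J. Math. 306 (2020), no. 1; arXiv:1802.04442.

[9] N. Innami, A note on nonfocality properties in compact manifolds, Arch. Math. 48 (1987) 277–280.

[10] N. Innami, Tori whose covering spaces have convex distance functions, Proc. Japan Acad. Ser. A 62 (1986), no. 6.

[11] A. Parthasarathy, B. Sivashankar, Convexity on manifolds without focal points and applications, arXiv:2503.22185.

[12] J.J. O'Sullivan, Riemannian manifolds without focal points, J. Differential Geom. 11 (1976) 321–333.

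[13] R. Gulliver, On the variety of manifolds without conjugate points, Trans. Amer. Math. Soc. 210 (1975) 185–201.

[14] K. Lam, Simple manifolds need not admit strictly convex foliations, arXiv:2611.39358.

[15] S. Amar, A simple manifold with no convex foliation in three dimensions and above, arXiv:2611.39351.

[16] W.-Y. Ding, F.-H. Lin, A generalization of Eells–Sampson's theorem, J. Partial Differential Equations 5 (1992) 13–22.

[17] J. Li, X. Zhu, Non existence of quasi-harmonic spheres, Calc. Var. Partial Differential Equations 37 (2010) 441–460.

[18] Z.I. Szabó, Positive definite Berwald spaces, Tensor (N.S.) 35 (1981) 25–39.

[19] W. Ballmann, Nonpositively curved manifolds of higher rank, Ann. of Math. 122 (1985) 597–609.

[20] A. Lytchak, A. Petrunin, About every convex set in any generic Riemannian manifold, arXiv:2103.15189.

[21] T. Sakai, Riemannian Geometry, Transl. Math. Monogr. 149, Amer. Math. Soc., 1996.

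[22] C. Udrişte, Convex Functions and Optimization Methods on Riemannian Manifolds, Kluwer, Dordrecht, 1994.

[23] J. Simons, On the transitivity of holonomy systems, Ann. of Math. 76 (1962) 213–234.

[24] C. Criscitiello, N. Boumal, Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles, Proc. 35th Conference on Learning Theory, 2022.

[25] J.-B. Baillon, G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, Israel J. Math. 26 (1977) 137–150.
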